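\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\errS}{\operatorname{err}_{\mathrm{Sim}}}
\newcommand{\errM}{\operatorname{err}_{\text{M\"ob}}}
\newcommand{\IF}{\mathrm{IF}}

\title{\bf The Inertia of Viewing Rays: Conformal Weak Observability and Minimax Drift in Monocular Mapping of Solid Scenes}
\author{Claude}
\date{Autonomous unpublished manuscript}

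\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a calibrated monocular camera can map a large solid scene. The scene consists of overlapping, locally reconstructible clusters that fill a bi-Lipschitz cube of side $L$. Each camera and landmark takes part in boundedly many observations, but the viewing rays $r_e$ may have any length. We prove that weak observability in the whole bundle-adjustment problem is governed by one $3\times3$ matrix, the inertia tensor $M=\sum_e(|r_e|^2I-r_er_e^\top)$ of the rays. The cause is a near-invariance of monocular measurements under M\"obius transformations of space. The three smallest nonzero eigenvalues of the Gauss--Newton curvature have the order of those of $M/L^7$, and the fourth has order $L^{-2}$.

Suppose also that the rays, weighted by squared length, are not nearly all parallel, and that the noise is Gaussian with known level $\sigma\le c/\log L$. In the exact nonlinear model, the minimax root-mean-square error then has order $\sigma(1+L^2/\sqrt{\tr M})$ after similarity alignment and order $\sigma$ after M\"obius alignment. One estimator attains both rates without an initial map. With short rays the error therefore grows as $\sigma\sqrt L$, although every local loop is closed, and all of the growth lies in three parameters. For corridors and sheets with short rays we obtain the rates $\sigma L^{3/2}$ and $\sigma L$, under stronger restrictions on the noise.
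\end{abstract}

\section{Introduction}
\label{sec:intro}

Large monocular maps bend and change scale, even when every small part of them is well determined. Two familiar intuitions suggest what to do about this. The first is that drift is cured by closing loops: in a three-dimensional network of relative position measurements, the error stays bounded as the network grows~\cite{barooah,abbe}. The second is that distant features say little about position. Feng, Kao and Yu~\cite{goi} make the second precise for one camera and a known map. There a feature at depth $Z$ carries translational information of order $Z^{-2}$, and the smallest eigenvalue of a $6\times6$ curvature controls both influence and stability. They leave uncertain maps and complete SLAM back ends to future work.

We study the complete problem, with all poses and landmarks unknown. We ask which directions are weakly observable, which measurements inform them, and what accuracy is possible. Both intuitions turn out to mislead. Closing every local loop of a solid scene does not bound the error, and the information that a measurement carries about the weak directions \emph{grows} as $Z^2$.

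The explanation is geometric. A monocular camera determines small neighborhoods up to similarity. The maps of $\R^3$ that are similarities to first order at every point form the ten-dimensional M\"obius group. Seven of these dimensions are the usual gauge. The other three are seen only because a M\"obius map bends each viewing ray into a circular arc, by an angle proportional to its length. This leads to the \emph{ray inertia}
\begin{equation}
\label{eq:M}
M=\sum_{e}\big(|r_e|^2I-r_er_e^\top\big),\qquad T=\tfrac12\tr M=\sum_e|r_e|^2,
\end{equation}
where $r_e$ joins the camera of observation $e$ to its landmark. For scenes satisfying Assumption~\ref{as:reg}, our contributions are as follows.

\begin{enumerate}
\item \textbf{The weak directions and their information.} For solid scenes, the curvature is equivalent, up to constants, to the direct sum of $M$ and a Dirichlet form (Theorem~\ref{thm:curv}). This gives the order of its smallest eigenvalues and of the Cram\'er--Rao bound, for every bounded-degree pattern of long-range observations.

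\item \textbf{The minimax drift law.} For solid scenes with $M$ well conditioned and $\sigma\le c/\log L$, the minimax error up to similarity has order
\[
\sigma\big(1+L^2/\sqrt T\big)
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). This is a finite-sample statement about the nonlinear model.

\item \textbf{No drift in the conformal shape.} Under the same conditions, the minimax error up to a M\"obius map has order $\sigma$, whatever the size of the scene. Four control points that are well separated and far from concyclic give absolute error $O(\sigma)$. Control points on one circle of radius $O(L)$ do not reduce the term $\sigma L^2/\sqrt T$, however many there are (Corollary~\ref{cor:gcp}).

\item \textbf{Corridors and sheets.} The lower bound also holds for scenes of dimension $d=1,2$. For short rays and noise satisfying \eqref{eq:noise} it is attained, and the rate is $\sigma L^{2-d/2}$.
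\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:inertia} and~\ref{sec:curv} analyze the curvature. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:diag} draws practical consequences, and Section~\ref{sec:disc} states the limitations.

\section{Related work}
\label{sec:related}

\paragraph{Accuracy of large reconstructions.}
Gauge freedom and covariance in bundle adjustment are reviewed in~\cite{triggs}, and scale drift motivates optimization over $\mathrm{Sim}(3)$~\cite{strasdat}. Photogrammetry has a classical linearized theory of error propagation in strips and planar blocks~\cite{ackermann,ebner,meissl}. The exponent $3/2$ for strips and linear growth for free blocks are familiar from that theory; for $d\le2$ we add only the nonlinear minimax statement. The three modes beyond similarity in~\cite{promano} are different from ours: they are projective and are tied to a single optical center.

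\paragraph{Estimation on grids.}
For linear relative measurements, the variance has order $L$, $\log L$ and $1$ in dimensions one, two and three~\cite{barooah}. For synchronization over compact groups, long-range recovery is possible at small noise in dimension three~\cite{abbe}. We know of no published result that identifies the weak directions of a solid monocular scene or gives its minimax error.

\paragraph{Conformal rigidity.}
Conformal soft modes occur in planar dilational metamaterials~\cite{czajkowski}. We use the trace-free Korn inequality of Reshetnyak~\cite{reshetnyak}; see also Dain~\cite{dain}. We need a constant that is uniform over bi-Lipschitz cubes, so we include a proof by the method of Kondratiev and Oleinik~\cite{ko}. Long rays are handled by the maximal-function inequality for Sobolev functions~\cite{hajlasz}.

\paragraph{Influence and bias.}
The identification of per-measurement influence with inverse curvature in~\cite{goi} guides our upper bound. Here the number of unknowns is proportional to the number of measurements, so small nonlinear biases may accumulate~\cite{neyman}. We remove them by adding imaginary Gaussian noise. That device comes from measurement-error theory~\cite{stefanski,novick}, and we use it only as a tool.

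\section{Preliminaries}
\label{sec:prelim}

\paragraph{Measurement model.}
The node set $V$ consists of cameras and landmarks. A \emph{scene} $\theta$ gives a position $x_v\in\R^3$ to each node and an orientation $R_i\in\mathrm{SO}(3)$ to each camera. An observation $e=(i,j)$ of landmark $j$ by camera $i$ has ray $r_e=x_j-x_i$ and value
\[
y_e=F_e(\theta)+\sigma\eta_e,\qquad F_e(\theta)=\pi(R_i^\top r_e),\qquad \pi(p)=(p_1/p_3,\,p_2/p_3),
\]
with independent $\eta_e\sim N(0,I_2)$. For a perturbation $\xi=(u,\phi)$, the scene $\theta+\xi$ has positions $x_v+u_v$ and orientations $\exp(\phi_i^\wedge)R_i$. The Jacobian is
\begin{equation}
\label{eq:J}
J_e\xi=\pi'(R_i^\top r_e)\,R_i^\top(u_j-u_i-\phi_i\times r_e).
\end{equation}
The curvature is $H=J^\top J$, and the Fisher information is $H/\sigma^2$.

\paragraph{Groups and algebras.}
All similarities and M\"obius maps preserve orientation. Let $\Gamma=\{sO:s>0,\ O\in\mathrm{SO}(3)\}$, with Lie algebra $\mathfrak g=\{sI+\omega^\wedge\}$. A M\"obius map $g$ has derivative $g'(x)=s(x)O(x)\in\Gamma$. It acts on scenes that avoid its pole by $x_v\mapsto g(x_v)$ and $R_i\mapsto O(x_i)R_i$. The special conformal maps and their generators are
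\[
S_b(x)=\frac{x-|x|^2b}{1-2b\cdot x+|b|^2|x|^2},\qquad k_b(x)=2(b\cdot x)x-|x|^2b .
\]
Let $\mathfrak s=\{x\mapsto t+\alpha x:\alpha\in\mathfrak g\}$ and $\mathfrak c=\mathfrak s\oplus\{k_b\}$. By Liouville's theorem, $\mathfrak c$ consists of all vector fields whose gradient lies in $\mathfrak g$ everywhere. We regard $k\in\mathfrak c$ as the perturbation with $u_v=k(x_v)$ and $\phi_i^\wedge$ equal to the skew part of $\nabla k(x_i)$.

The error of an estimate $\hat x$ is
\[
\errS=\inf_g\Big(\frac1{|V|}\sum_v|g(\hat x_v)-x_v|^2\Big)^{1/2},
\]
where $g$ ranges over similarities. Letting $g$ range over M\"obius maps defines $\errM\le\errS$.

\paragraph{Large scenes.}
Let $d\in\{1,2,3\}$, let $L$ be a power of two, and put $Q=\{1,\dots,L\}^d$ and $N=L^d$. The nodes are covered by \emph{clusters} $V_z$, $z\in Q$. We write $F_z$ and $J_z$ for the rows of $F$ and $J$ with both ends in $V_z$.

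\begin{assumption}[$\Lambda$-regular scenes]
\label{as:reg}
\emph{(A1)} Each cluster has at most $\Lambda$ nodes. There is a $\Lambda$-bi-Lipschitz map $\Phi:[0,L]^d\to\R^3$ with $|x_v-\Phi(z)|\le\Lambda$ for $v\in V_z$.

\emph{(A2)} Each node takes part in at most $\Lambda$ observations, and $(R_i^\top r_e)_3\ge\max(1,|r_e|)/\Lambda$ for each observation.

\emph{(A3)} Clusters that are adjacent in $Q$ share three designated landmarks, which span a triangle of area at least $1/\Lambda$.

\emph{(A4)} If a configuration $\theta'$ of $V_z$ has positive depths and $|F_z(\theta')-F_z(\theta)|\le\varepsilon\le1/\Lambda$, then a similarity image of $\theta'$ lies within $\Lambda\varepsilon$ of the restriction of $\theta$ to $V_z$.
\end{assumption}

The scene is a corridor if $d=1$, a sheet if $d=2$, and \emph{solid} if $d=3$. Observations need not lie in a cluster. The estimator knows $\sigma$, $\Lambda$ and the combinatorial data, namely the observation graph, the labeled clusters and the designated triples. It does not know $\Phi$.

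For an example, place eight generic landmarks in a unit cell and two generic cameras well in front of it, and repeat this periodically. Let $V_z$ consist of the cameras of cell $z$ and the landmarks of cells $z,z+e_1,\dots,z+e_d$, all seen by both cameras. Then (A4) follows from the eight-point algorithm and triangulation~\cite{hz}. Any further observations that respect (A2) may be added.

Throughout, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\Lambda$, and $L$ exceeds a constant depending on $\Lambda$. The origin lies within $O(L)$ of the scene. By (A1), each node belongs to at most $C$ clusters, so $|V|\asymp N$.

\paragraph{Local coordinates.}
Fix one designated triangle in each cluster, and call its first vertex $v(z)$ the \emph{anchor}. The \emph{normal form} of the cluster is the similarity image in which this triangle has vertices $0$, $e_1$ and a point of the upper half of the $e_1e_2$-plane. Define
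\[
D_z\xi=\big((u_v-u_{v(z)})_{v\in V_z},\,(\phi_i)_{i\in V_z}\big),\qquad
\norm{D\xi}^2=\sum_z|D_z\xi|^2,\qquad |D\xi|_\infty=\max_z|D_z\xi| .
\]
Call $\xi$ \emph{centered} if $\sum_zu_{v(z)}=0$.

We use three standard facts about a function $f$ on $Q$, with mean $\bar f$ and edge differences $\nabla f$:
\begin{gather}
\norm{f-\bar f}\le CL\norm{\nabla f},\qquad |f(z)-f(z')|^2\le C\mathcal R_d\norm{\nabla f}^2,\label{eq:grid}\\
|f(z)-f(z')|\le C|z-z'|\,\big(f^*(z)+f^*(z')\big),\qquad \norm{f^*}\le C\norm{\nabla f}.\label{eq:max}
\end{gather}
Here $\mathcal R_1=L$, $\mathcal R_2=\log L$ and $\mathcal R_3=1$ give the order of the largest effective resistance in $Q$. The function $f^*$ is the Hardy--Littlewood maximal function of $|\nabla f|$. One obtains \eqref{eq:max} by telescoping the $L^1$ Poincar\'e inequality over boxes of doubling size~\cite{hajlasz}.

\begin{lemma}[Local estimates]
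\label{lem:local}
Let $\theta$ be $\Lambda$-regular.
\begin{enumerate}
\item[(i)] For every $\xi$ and $z$ there is $s_z\in\mathfrak s$ with $|\xi-s_z|\le C|J_z\xi|$ on $V_z$.
\item[(ii)] If $\xi$ is centered, then $\norm\xi\le CL\norm{D\xi}$. If also $d=3$, then $|u_v|\le C\norm{D\xi}$ for all $v$.
\item[(iii)] The quantity $t_e(\xi)=|\phi_i|+|u_j-u_i|/|r_e|$ satisfies $t_e\le C|D\xi|_\infty$ and $\sum_et_e^2\le C\norm{D\xi}^2$. In particular, $\norm{J\xi}\le C\norm{D\xi}$.
\item[(iv)] There are $c_0$ and $\Lambda'$, depending only on $\Lambda$, such that every scene in
$\mathcal N(\theta)=\{\theta+\xi:|D\xi|_\infty\le c_0\}$ is $\Lambda'$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply (A4) to $\theta+t\xi$. The resulting similarity moves a nondegenerate triangle by $O(t)$, so it is within $O(t)$ of the identity. Divide by $t$ and let $t\to0$ along a subsequence.

(ii) Put $f(z)=u_{v(z)}$. Adjacent clusters share a node, so $|f(z)-f(z')|\le|D_z\xi|+|D_{z'}\xi|$ on edges. Now use \eqref{eq:grid}.

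(iii) If $i\in V_z$ and $j\in V_{z'}$, then $|r_e|\asymp1+|z-z'|$ by (A1) and (A2). So \eqref{eq:max} gives
\[
t_e\le C\big(|D_z\xi|+|D_{z'}\xi|+f^*(z)+f^*(z')\big).
\]
Each $z$ occurs for at most $C$ observations, and both bounds follow. Finally, $|J_e\xi|\le Ct_e$ by \eqref{eq:J}.

(iv) For (A1), add to $\Phi$ a $Cc_0$-Lipschitz interpolation of $f$. Conditions (A2) and (A3) persist by (iii) and continuity. By (i), the differential of $F_z$ on normal forms is bounded below at $\theta$. Its second derivatives are bounded, so $F_z$ is bi-Lipschitz on a ball of normal forms of fixed radius. By (A4) for $\theta$, any configuration with positive depths and measurements close to $F_z(\theta+\xi)$ has its normal form in this ball. This gives (A4) for $\theta+\xi$.
\end{proof}

\section{The ray inertia}
\label{sec:inertia}

\begin{definition}[Balanced scenes]
Let $\mu_1\le\mu_2\le\mu_3$ be the eigenvalues of the ray inertia \eqref{eq:M}. A scene is \emph{balanced} if $T\le\Lambda\mu_1$. It has \emph{short rays} if $T\le\Lambda N$.
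\end{definition}

\begin{proposition}[Ray identity]
\label{prop:ray}
Let $g$ be a M\"obius map with scale factor $s$, and put $\beta=\frac12\nabla\log s$. Then
\begin{equation}
\label{eq:ray}
F_e(g\theta)=\pi\Big(R_i^\top\big(r_e-|r_e|^2\beta(x_i)\big)\Big).
\end{equation}
For $g=S_b$, the field $\beta$ is
\[
\beta_b(x)=\frac{b-|b|^2x}{1-2b\cdot x+|b|^2|x|^2}.
\]
For a $\Lambda$-regular scene,
\begin{equation}
\label{eq:Jk}
\norm{Jk_b}^2\asymp b^\top Mb,\qquad cN\le\mu_1\le\mu_3\le T\le CNL^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x$. The M\"obius map $r\mapsto g'(x)^{-1}(g(x+r)-g(x))$ fixes $0$ and has derivative $I$ there. Its conjugate by the unit inversion fixes $\infty$, so it is a similarity, and the condition on the derivative makes it a translation. The conjugate of translation by $-\beta$ is $S_\beta$. Hence, for some $\beta\in\R^3$,
\begin{equation}
\label{eq:factor}
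g(x+r)=g(x)+g'(x)\,S_\beta(r).
\end{equation}
The scale factor of $S_\beta$ is $(1-2\beta\cdot r+|\beta|^2|r|^2)^{-1}$. This shows that $\beta=\frac12\nabla\log s(x)$, and it gives the formula for $\beta_b$. Taking $x=x_i$, the transformed ray in the transformed camera frame is $s(x_i)R_i^\top S_\beta(r_e)$. This is a positive multiple of $R_i^\top(r_e-|r_e|^2\beta)$, which proves \eqref{eq:ray}.

Differentiating at $b=0$ gives $J_ek_b=-|r_e|^2\pi'(R_i^\top r_e)R_i^\top b$. The matrix $\pi'(p)$ has kernel $\R p$, and by (A2) its two singular values have order $1/|p|$. So $|J_ek_b|\asymp|r_e\times b|$, and $\sum_e|r_e\times b|^2=b^\top Mb$.

By Lemma~\ref{lem:local}(i), each cluster contains a camera. Perturb only its orientation, by $\phi_i=b$. The designated triangle stays fixed, so this perturbation has distance at least $c|b|$ from $\mathfrak s$ on $V_z$. Lemma~\ref{lem:local}(i) and \eqref{eq:J} then show that the rays in $V_z$ contribute at least $c|b|^2$ to $b^\top Mb$. Summing over $z$ gives $\mu_1\ge cN$. The other inequalities follow from \eqref{eq:M}, (A1) and (A2).
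\end{proof}

Scenes with short rays are therefore balanced, after enlarging $\Lambda$. By Lemma~\ref{lem:local}(iii), a perturbation changes $M$ by $O(|D\xi|_\infty T)$. After decreasing $c_0$, all scenes in $\mathcal N(\theta)$ have comparable values of $T$, and they are balanced with constant $\Lambda'$ if $\theta$ is balanced.

\begin{remark}[Shape of the three modes]
The map $S_b$ has scale factor $1+2b\cdot x$ to first order, and it bends planes orthogonal to $b$ into spheres. Each mode is thus a scale drift along $b$ combined with a doming across $b$.
\end{remark}

\section{The conformal subspace and the curvature}
\label{sec:curv}

In this section $d=3$. The domain $\Omega=\Phi((0,L)^3)$ contains a ball of radius $cL$ and lies in a ball of radius $CL$. Comparing a Riemann sum with an integral over $\Omega$ gives, for polynomials $P$ of degree at most two,
\begin{equation}
\label{eq:poly}
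\frac1N\sum_z|P(x_{v(z)})|^2\asymp\sup_{|x|\le L}|P(x)|^2 .
\end{equation}
By (A3), a linear field $\alpha\in\mathfrak g$ has $|D_z\alpha|\asymp|\alpha|$. For $k=t+\alpha x+k_b$, the gradient $\nabla k$ varies by $O(|b|)$ on a cluster. Applying \eqref{eq:poly} to $\nabla k$ yields
\begin{equation}
\label{eq:Dk}
\norm{Dk}\asymp\sqrt N\,(|\alpha|+L|b|).
\end{equation}
Let $W$ be the space of centered $w$ with $Dw\perp Dk$ for all $k\in\mathfrak c$. Every perturbation has a unique decomposition
\[
\xi=s+k_b+w,\qquad s\in\mathfrak s,\quad w\in W,
\]
and $\norm{Dw}=\min_{k\in\mathfrak c}\norm{D(\xi-k)}$.

\begin{lemma}[Trace-free Korn inequality]
\label{lem:korn}
Let $\mathcal E(U)$ be the trace-free symmetric part of $\nabla U$. For every $U\in H^1(\Omega;\R^3)$ there is $k\in\mathfrak c$ with $\norm{\nabla(U-k)}_{L^2(\Omega)}\le C\norm{\mathcal E(U)}_{L^2(\Omega)}$.
\end{lemma}

\begin{proof}
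Rescale to $L=1$, and let $\delta$ be the distance to $\partial\Omega$. On $H^1_0$, integration by parts gives $\norm{\nabla U_0}^2\le2\norm{\mathcal E(U_0)}^2$. So some $U_0\in H_0^1$ minimizes $\norm{\mathcal E(U-U_0)}$, and it satisfies $\norm{\nabla U_0}\le C\norm{\mathcal E(U)}$.

The field $h=U-U_0$ solves $\Delta h+\frac13\nabla\operatorname{div}h=0$, so it is biharmonic. Interior estimates on a Whitney cover give $\norm{\delta^2\nabla^2\mathcal E(h)}\le C\norm{\mathcal E(h)}$. Since $\mathfrak c$ contains no cubic field, the linear map $\nabla^3h\mapsto\nabla^2\mathcal E(h)$ is injective at each point. Hence $\norm{\delta^2\nabla^3h}\le C\norm{\mathcal E(U)}$.

For $m=0,1$ we have the weighted Poincar\'e inequality
\[
\inf_{a\in\R}\norm{\delta^m(f-a)}\le C\norm{\delta^{m+1}\nabla f}.
\]
On a ball it follows from Hardy's inequality along radii and the Poincar\'e inequality on a smaller ball, and it is preserved by bi-Lipschitz maps. Apply it to $\nabla^2h$ with $m=1$, subtract the resulting quadratic field, and apply it to the gradient with $m=0$. We obtain a polynomial field $P$ of degree at most two with $\norm{\nabla(U-P)}\le C\norm{\mathcal E(U)}$. In particular, $\norm{\mathcal E(P)}\le C\norm{\mathcal E(U)}$. The kernel of $\mathcal E$ on these polynomials is $\mathfrak c$, and $\Omega$ lies between two balls of comparable radii. Equivalence of norms in finite dimension finishes the proof.
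\end{proof}

\begin{theorem}[Spectral form]
\label{thm:curv}
For a $\Lambda$-regular solid scene and $\xi=s+k_b+w$,
\begin{equation}
\label{eq:split}
\xi^\top H\xi\;\asymp\;b^\top Mb+\norm{Dw}^2 .
\end{equation}
Thus $\ker H=\mathfrak s$. The nonzero eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $H$ satisfy
\[
\lambda_m\asymp\frac{\mu_m}{L^7}\quad(m=1,2,3),\qquad \lambda_4\asymp\frac1{L^2},\qquad
\frac1N\tr H^\dagger\asymp1+\frac{L^4}{\mu_1}.
\]
A unit eigenvector with eigenvalue $\lambda$ lies within $CL\sqrt\lambda$ of $\mathfrak c$.
\end{theorem}

\begin{proof}
\emph{Interpolation.}
Take $s_z$ from Lemma~\ref{lem:local}(i). For adjacent $z,z'$, the field $s_z-s_{z'}\in\mathfrak s$ has size $O(|J_z\xi|+|J_{z'}\xi|)$ on a nondegenerate triangle. The same bound therefore holds for its gradient, and for its values within distance $C$ of $\Phi(z)$.

Let $\chi_z$ be a $C$-Lipschitz partition of unity on $[0,L]^3$, with $\chi_z$ supported within distance $C$ of $z$. Put $U=\sum_z(\chi_z\circ\Phi^{-1})\,s_z$. On the cell $\Omega_z=\Phi(z-(0,1)^3)$ we have $U-s_z=\sum_{z'}(\chi_{z'}\circ\Phi^{-1})(s_{z'}-s_z)$. Hence
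\[
\sum_z\int_{\Omega_z}|\nabla U-\nabla s_z|^2\le C\norm{J\xi}^2 .
\]
Since $\mathcal E(s_z)=0$, this bounds $\norm{\mathcal E(U)}$. Lemma~\ref{lem:korn} gives $k\in\mathfrak c$ with
\[
\sum_z\int_{\Omega_z}|\nabla s_z-\nabla k|^2\le C\norm{J\xi}^2 .
\]
The function $\nabla s_z-\nabla k$ is affine and $\Omega_z$ contains a ball of radius $c$. So the $z$th integral is at least $c|D_z(s_z-k)|^2$. It follows that
\begin{equation}
\label{eq:dkorn}
\norm{Dw}\le\norm{D(\xi-k)}\le C\norm{J\xi}.
\end{equation}

\emph{Splitting.}
We have $J\xi=Jk_b+Jw$. By Lemma~\ref{lem:local}(iii), $\norm{Jw}\le C\norm{Dw}$, whatever the lengths of the rays. With \eqref{eq:dkorn}, this gives $\norm{Jk_b}\le C\norm{J\xi}$. Both directions of \eqref{eq:split} now follow from \eqref{eq:Jk}.

\emph{Eigenvalues.}
Use the min--max principle on the quotient by $\mathfrak s$. By Lemma~\ref{lem:local}(ii) and \eqref{eq:poly},
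\[
\operatorname{dist}(\xi,\mathfrak s)\le CL^{7/2}|b|+CL\norm{Dw},\qquad \operatorname{dist}(k_b,\mathfrak s)\ge cL^{7/2}|b| .
\]
Taking $w=0$ and $b$ in the span of the first $m$ eigenvectors of $M$ gives $\lambda_m\le C\mu_m/L^7$. Taking $b$ orthogonal to the first $m-1$ of them gives $\lambda_m\ge c\min(\mu_m/L^7,L^{-2})$. This suffices, because $\mu_m\le CL^5$.

The subspace $b=0$ gives $\lambda_4\ge cL^{-2}$. For the reverse bound, take $u_v=Ax_v$ and $\phi=0$, with $A$ in the five-dimensional space of trace-free symmetric matrices. Then $\norm{J\xi}^2\le CN|A|^2$ and $\operatorname{dist}(\xi,\mathfrak s)^2\ge cNL^2|A|^2$. The claim about eigenvectors follows from $\norm w\le CL\norm{J\xi}$.

\emph{Trace.}
The lower bound follows from the estimate for $\lambda_1$ and from $\norm H\le C$. For the upper bound, let $\xi=J^\dagger\eta$ with $\eta$ standard Gaussian. Then $\tr H^\dagger=\mathbb E\norm\xi^2$, and $\norm\xi\le\norm{k_b}+\norm w$ because $\xi\perp\mathfrak s$. By \eqref{eq:split} and Lemma~\ref{lem:local}(ii), the coordinates of $b$ and $w$ are linear functionals of $\eta$ with norms at most $C/\sqrt{\mu_1}$ and $C$, respectively. So $\tr H^\dagger\le CL^7/\mu_1+CN$.
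\end{proof}

With short rays, exactly three eigenvalues have order $L^{-4}$. Their eigenvectors are within $O(1/L)$ of conformal fields, and the next eigenvalue is larger by a factor of order $L^2$.

\section{Minimax lower bounds}
\label{sec:lower}

The next result applies to all estimators, including biased ones and ones that are told the neighborhood $\mathcal N(\theta)$.

\begin{theorem}[Unavoidable error]
\label{thm:lower}
Let $d\in\{1,2,3\}$, let $\theta$ be $\Lambda$-regular, and let $\sigma\le\min(1,\sqrt T/L)$. For every estimator, each of the events
\[
\errS\ge c\,\sigma\big(1+L^2/\sqrt T\big),\qquad \errM\ge c\,\sigma
\]
has probability at least $1/4$ under some scene in $\mathcal N(\theta)$.
\end{theorem}

\begin{proof}
Let $\kappa$ be a small constant. Since $\errS\ge\errM$, it suffices to prove the bound $c\sigma L^2/\sqrt T$ for $\errS$ and the bound $c\sigma$ for $\errM$.

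\emph{Similarity error.}
Let $|b|=\kappa\sigma/\sqrt T$, so that $L|b|\le\kappa$. Then $S_b\theta\in\mathcal N(\theta)$, and $|\beta_b|\le2|b|$ on the scene. By \eqref{eq:ray},
\[
\norm{F(S_b\theta)-F(\theta)}\le C|b|\sqrt T=C\kappa\sigma .
\]
So the two laws of $y$ are within $1/2$ in total variation.

Let $p_m=(mL/4)(1,\dots,1)$ for $m=1,2,3$, and point $b$ along $\Phi(p_1)-\Phi(p_2)$. Let $G_m$ be the set of nodes in clusters within $c_1L$ of $p_m$, with $c_1$ small. Then $|G_m|\ge cN$. Any positions $X_m$ of nodes in $G_m$ have mutual distances of order $L$, and $b\cdot(X_1-X_2)\ge c|b|L$. The scale factor $s$ of $S_b$ satisfies
\[
|S_bx-S_bx'|^2=s(x)s(x')|x-x'|^2,\qquad \tfrac12\log s(x)=b\cdot x+O(|b|^2L^2).
\]
Hence $S_b$ increases the similarity invariant $\log(|X_1-X_3|/|X_2-X_3|)$ by at least $c|b|L$.

Suppose that one estimate has $\errS<\delta\le cL$ for both scenes. By Markov's inequality, each $G_m$ contains a node whose error is at most $C\delta$ under both alignments. The invariant of this estimated triple is then within $C\delta/L$ of both true values. This forces $\delta\ge c|b|L^2$. For smaller $\delta$ the two success events are disjoint, so one of them has probability at most $3/4$ under its own scene.

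\emph{M\"obius error.}
There are $n\asymp N$ landmarks. For uniform $\omega\in\{\pm1\}^n$, move landmark $j$ by $\kappa\sigma\omega_je_1$. These scenes lie in $\mathcal N(\theta)$. Each law of $y$ has Kullback--Leibler divergence at most $C\kappa^2n$ from the law under $\theta$, which bounds the mutual information between $\omega$ and $y$.

If $\errM<c\kappa\sigma$, then for some M\"obius map $g$ the sign of $e_1\cdot(g(\hat x_j)-x_j)$ equals $\omega_j$ for at least $3n/4$ indices. We can write $e_1\cdot g=P/P'$, where $P$ and $P'$ lie in the span of $1$, $|x|^2$ and the three coordinates, and $P'>0$ away from the pole. For fixed $\hat x$, the possible sign vectors are thus sign patterns of $n$ linear forms on $\R^{10}$. There are at most $(Cn)^{10}$ of them. By Hoeffding's inequality, $\hat x$ succeeds for a fraction at most $(Cn)^{10}e^{-n/8}$ of all $\omega$. Fano's inequality bounds the probability of success by
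\[
\frac{C\kappa^2n+\log2}{n/8-10\log(Cn)}\le\frac12 .\qedhere
\]
\end{proof}

\section{Stability radius}
\label{sec:upper}

Theorem~\ref{thm:curv} does not by itself give an estimator. Each of the $N$ clusters contributes a nonlinear remainder of order $\sigma^2$, and the inverse curvature may amplify their sum. Moreover, a weak mode rotates the clusters much more than it deforms them, so the curvature is not stable in linear coordinates. We treat the first problem with imaginary noise. We treat the second by using the exact M\"obius action as part of the coordinate system.

\subsection{From influence to finite-sample error}

Let $\mathcal X$ be a finite-dimensional complex space with norm $|\xi|_\infty=\max_{j\le p}|\ell_j\xi|$, where the $\ell_j$ are linear maps into Hermitian spaces. Put
\[
\mathcal K=\{(\xi,\zeta)\in\mathcal X\times\C^m:|\xi-\xi^*|_\infty\le\varepsilon,\ |\zeta|_\infty\le\varepsilon\}.
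\]
Let $\Psi$ be holomorphic near $\mathcal K$ with values in $\mathcal X$. Assume that $\Psi(\xi^*,0)=0$ and that $\partial_\xi\Psi$ is invertible on $\mathcal K$. For a vector-valued $h$ holomorphic near $\mathcal K$, define
\[
\IF_h=\partial_\zeta h-\partial_\xi h\,(\partial_\xi\Psi)^{-1}\partial_\zeta\Psi,\qquad
\gamma(h)=\sup_{\mathcal K}\norm{\IF_h}_F .
\]
The squared Frobenius norm is the sum of the squared influences of all measurements on $h$.

\begin{lemma}[Imaginary noise]
\label{lem:imag}
Let $Z=\tau(\eta+\mathrm i\eta')$, with $\eta,\eta'$ independent standard Gaussian vectors. Suppose that $\gamma(\ell_j)\le\gamma_0$ for all $j$, where $\gamma_0\ge1$. Then there is an event $\mathcal G$ with
\[
\Prob(\mathcal G^c)\le2(p+m)\exp\big(-\varepsilon^2/(4\tau^2\gamma_0^2)\big)
\]
on which $\Psi(\cdot,Z)$ has a root $\hat\xi$ with $(\hat\xi,Z)\in\mathcal K$. For every $h$ and $t>0$,
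\[
\Prob\big(\mathcal G,\ |h(\hat\xi,Z)-h(\xi^*,0)|>t\tau\gamma(h)\big)\le2e^{-t^2/4}.
\]
\end{lemma}

\begin{proof}
Realize $Z$ as the value at time one of a complex Brownian motion $Z_s$. Solve
\[
d\xi_s=-(\partial_\xi\Psi)^{-1}\partial_\zeta\Psi\,dZ_s,\qquad \xi_0=\xi^*,
\]
until time one or until $(\xi_s,Z_s)$ reaches $\partial\mathcal K$. The complex-bilinear brackets of the coordinates of $Z_s$ vanish. It\^o's formula for holomorphic functions therefore has no second-order term. Thus $\Psi(\xi_s,Z_s)=0$, and
\[
Y_s=h(\xi_s,Z_s)-h(\xi^*,0)=\int_0^s\IF_h\,dZ
\]
is a stopped martingale with total quadratic variation $\langle Y\rangle\le v=2\tau^2\gamma(h)^2$.

The Hessian of $\cosh(\lambda|Y|)$ is at most $\lambda^2\cosh(\lambda|Y|)I$. So $\cosh(\lambda|Y_s|)e^{-\lambda^2\langle Y\rangle_s/2}$ is a supermartingale, which gives the standard bound $\Prob(\sup_s|Y_s|\ge r)\le2e^{-r^2/(2v)}$~\cite{ks}. Let $\mathcal G$ be the event that $\partial\mathcal K$ is not reached. Apply the bound to each $\ell_j$, to each coordinate of $\zeta$, and to $h$.
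\end{proof}

\subsection{The upper bound}

\begin{theorem}[Stability radius]
\label{thm:upper}
Suppose that
\begin{equation}
\label{eq:noise}
\sigma^2\,\mathcal R_d\,\log^2L\le c .
\end{equation}
There is a randomized estimator, depending only on $y$, $\sigma$, $\Lambda$ and the combinatorial data, with the following property. For every $\Lambda$-regular scene and every $t\ge1$, with probability at least $1-1/L-4e^{-t^2/4}$:
\begin{enumerate}
\item[(a)] if $d=3$ and the scene is balanced, then
\[
\errS\le Ct\sigma\big(1+L^2/\sqrt T\big)\qquad\text{and}\qquad\errM\le Ct\sigma;
\]
\item[(b)] if $d\le2$, then $\errS\le Ct\sigma L^{2-d/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We fix a small constant $\rho$ and then a constant $\varepsilon\ll\rho$. Constants multiplying $\rho$ or $\varepsilon$ below do not depend on them. If a step of the construction has no solution, the estimator returns an arbitrary value.

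\emph{Step 1: independent copies.}
From $y$ one can simulate independent vectors with laws $N(F(\theta),\tau_k^2I)$ whenever $\sum_k\tau_k^{-2}=\sigma^{-2}$. Indeed, their precision-weighted mean is sufficient and has the law of $y$. Let $K=\log_2L$. Generate copies $0,\dots,K$ with variance $2(K+1)\sigma^2$, and a \emph{final copy} with variance $2\sigma^2$. To each copy except copy $0$, add independent imaginary Gaussian noise of the same variance. Each of these then equals $F(\theta)+Z$, with $Z$ as in Lemma~\ref{lem:imag}. When we use a copy, we condition on the earlier ones.

\emph{Step 2: local reconstructions.}
Assume that all noise coordinates of copy $0$ are at most $\varepsilon$. For each $z$, choose a real normal form with positive depths that fits this copy within $\varepsilon$ in each coordinate. The truth is a candidate, and by (A4) every candidate is within $C\varepsilon$ of it. Call the choice the \emph{rough solution}.

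For complex data $\tilde y=F_z(\theta)+\zeta$, consider the holomorphic function $(F_z-\tilde y)^\top(F_z-\tilde y)$ on complexified normal forms. At $\zeta=0$ the truth is a critical point, with Hessian bounded below by Lemma~\ref{lem:local}(i). By the implicit function theorem, for $|\zeta|_\infty\le2\varepsilon$ there is exactly one critical point in a ball of fixed radius about the truth. It is holomorphic in $\zeta$ with bounded derivative. The estimator finds it as the critical point near the rough solution.

Let $A_z\in\Gamma$ be the linear part of the similarity from the true normal form of $V_z$ to the scene. For adjacent $z,z'$ and for $v\in V_z$, put
\[
B_{zz'}=A_z^{-1}A_{z'},\qquad p_{zz'}=A_z^{-1}(x_{v(z')}-x_{v(z)}),\qquad p_{zv}=A_z^{-1}(x_v-x_{v(z)}).
\]
Matching the shared triangle expresses these as real-analytic functions of the normal forms. We thus obtain estimates $\hat B(\zeta)$, in the complexification of $\Gamma$, and $\hat p(\zeta)$. They are exact at $\zeta=0$ and holomorphic. Each depends on boundedly many nearby measurements, so their joint derivative has operator norm at most $C$.

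\emph{Step 3: refining the frames on a box.}
Give $\Gamma\cong\R\times\mathrm{SO}(3)$ its bi-invariant metric. Call real frames $A_z^\circ$ on a cube $Q'\subset Q$ \emph{$r$-accurate} if, for some $g\in\Gamma$, each $A^\circ_z$ is within $r$ of $gA_z$. We show that a fresh copy turns $C\varepsilon$-accurate frames into $2\varepsilon$-accurate ones.

Write $gA_z=e^{a_z^*}A_z^\circ$. We may arrange that $\sum_za_z^*=0$ and $\max_z|a^*_z|\le C\varepsilon$. This follows from the inverse function theorem, since the mean of $\log(e^\alpha e^{a_z^*})$ has derivative $I+O(\varepsilon)$ in $\alpha=O(\varepsilon)$. For complex $a=(a_z)$ with $\sum_za_z=0$ and $\max_z|a_z|\le\rho$, define
\[
f_{zz'}(a)=\log(e^{-a_z}e^{a_{z'}}),\qquad
\hat f_{zz'}(\zeta)=\log\big(A_z^\circ\hat B_{zz'}(\zeta)(A_{z'}^\circ)^{-1}\big),\qquad
\Psi=\nabla^\top\big(f(a)-\hat f(\zeta)\big).
\]
Then $\Psi(a^*,0)=0$, and the derivative of $\hat f$ has norm at most $C$.

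For a variation $da$, put $\delta_z=(de^{a_z})e^{-a_z}=(I+O(\rho))\,da_z$. The identity
\[
d(e^{-a_z}e^{a_{z'}})=e^{-a_z}(\delta_{z'}-\delta_z)e^{a_{z'}}
\]
shows that $df=(I+O(\rho))\nabla\delta$ on each edge. Suppose that $d\Psi=0$, and take its Hermitian product with $\delta$. This gives the first inequality below. The second follows from $\sum_zda_z=0$:
\begin{equation}
\label{eq:delta}
\norm{\nabla\delta}\le C\norm{d\zeta},\qquad |\bar\delta|\le\frac1{|Q'|}\sum_z|\delta_z-\bar\delta| .
\end{equation}
Hence $\partial_a\Psi$ is invertible, and \eqref{eq:grid} gives $\gamma(a_z)\le C\sqrt{\mathcal R_d}$.

There is at most one root in the $\rho$-ball. Given two roots $a,a'$, put $\delta_z=\log(e^{a'_z}e^{-a_z})$ and integrate along $e^{s\delta_z}e^{a_z}$, $0\le s\le1$. This gives $f(a')-f(a)=(I+O(\rho))\nabla\delta$ and $a'_z-a_z=(I+O(\rho))\delta_z$. As above, the first relation forces $\nabla\delta=0$, and the second then forces $\delta=0$.

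The root $\hat a$ is therefore determined by the data. By Lemma~\ref{lem:imag}, it exists and satisfies $\max_z|\hat a_z-a_z^*|\le\varepsilon$, except with probability $C|Q'|\exp(-c\varepsilon^2/(K\sigma^2\mathcal R_d))$. The frames $e^{\operatorname{Re}\hat a_z}A^\circ_z$ are then $2\varepsilon$-accurate.

\emph{Step 4: initialization.}
On a single cluster, the frame $I$ is $0$-accurate. Suppose that we have $2\varepsilon$-accurate frames on all dyadic cubes of side $2^{k-1}$. Join the $2^d$ children of each cube of side $2^k$ one at a time. To attach a child across an edge $zz'$, with $z'$ in the child, multiply its frames on the left by $A^\circ_zB^\circ_{zz'}(A^\circ_{z'})^{-1}$. Here $B^\circ$ comes from the rough solutions. By bi-invariance the errors add, so the joined frames are $C\varepsilon$-accurate. Step 3 with copy $k$ restores accuracy $2\varepsilon$.

After $K$ levels we have $2\varepsilon$-accurate frames on $Q$. Normalize one of them to $I$. The corresponding $g\in\Gamma$ then has scale $\asymp1$. The total probability of all exceptional events, including those of Lemma~\ref{lem:imag} for the final copy below, is at most
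\[
CKN\exp\big(-c\varepsilon^2/(K\sigma^2\mathcal R_d)\big)\le1/L,
\]
by \eqref{eq:noise}.

\emph{Step 5: proof of (b).}
Run Step 3 on $Q$ with the final copy. Assign each node $v$ to one cluster $z$ containing it. Let $h(a,\zeta)$ be the following vector of positions. First apply the pseudoinverse $\nabla^\dagger$ to the edge vectors $e^{a_z}A_z^\circ\hat p_{zz'}$, which gives a point for each cluster. Then add the offsets $e^{a_z}A_z^\circ\hat p_{zv}$. The value $h(a^*,0)$ is a similarity image of the true positions, with scale $\asymp1$. Return $\operatorname{Re}h(\hat a,Z)$.

We have $\IF_h=P(P_1\mathcal D+P_2)$. Here $\mathcal D$ maps $d\zeta$ to $\delta$, the operators $P_1,P_2$ have norm at most $C$, and $P$ maps edge vectors and offsets to positions. The spectrum of the grid Laplacian gives the Schatten norm bound
\[
\norm{\nabla^\dagger}_4^4\le CL^4\sum_{q\in\mathbb Z^d\setminus\{0\}}|q|^{-4}\le CL^4 .
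\]
A bounded operator of rank $O(N)$ has Schatten $4$-norm $O(N^{1/4})$. Hence $\norm P_4$ and $\norm{P_2}_4$ are at most $CL$. By \eqref{eq:delta} and \eqref{eq:grid}, $\mathcal D$ is $\nabla^\dagger$ times a bounded operator, plus an operator of rank at most four and norm at most $CL$. So $\norm{\mathcal D}_4\le CL$. H\"older's inequality gives $\gamma(h)\le CL^2$. Lemma~\ref{lem:imag} and division by $\sqrt{|V|}$ prove (b).

\emph{Step 6: conformal coordinates.}
From now on $d=3$ and the scene is balanced. The frames and the rough solutions predict every vector $x_v-x_{v(z)}$, $v\in V_z$, and every orientation. A similarity image $\theta^*$ of the truth, with scale $\asymp1$, matches all predictions within $C\varepsilon$. Let $\theta^\circ$ be any real scene that does so. Translate both scenes so that their anchors have mean zero. Then $\theta^*=\theta^\circ+\xi^\circ$, where $|D\xi^\circ|_\infty\le C\varepsilon$ and $|x_v^*-x_v^\circ|\le C\varepsilon L$.

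By Lemma~\ref{lem:local}(iv), $\theta^\circ$ is regular and balanced with constants depending only on $\Lambda$, and its value of $T$ is comparable to the true one. In the rest of the proof, $J$ and $W$ refer to $\theta^\circ$. We claim that
\begin{equation}
\label{eq:chart}
\theta\text{ is similar to }S_{b^*}(\theta^\circ+w^*),\qquad w^*\in W,\qquad L|b^*|+|Dw^*|_\infty\le C\varepsilon,
\end{equation}
by a similarity of scale $\asymp1$.

To prove this, let $g=e^\alpha\circ S_b$ with $|\alpha|+L|b|\le\rho$, and write $g\theta^*=\theta^\circ+\xi(\alpha,b)$. The matrix $g'(x)$ is a fixed smooth function of $(\alpha,Lb,x/L)$. Position differences within a cluster are integrals of $g'$ along segments of bounded length, and orientations are multiplied by the rotation part of $g'$. So the derivative of $D\xi(\alpha,b)$ in the direction $(\dot\alpha,\dot b)$ is
\[
D(\dot\alpha x+k_{\dot b})+O(\rho)\,(|\dot\alpha|+L|\dot b|)
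\]
in the norm $|\cdot|_\infty$.

Let $\Pi\xi$ denote the coordinates $(\alpha,Lb)$ of the $\mathfrak c$-component of $\xi$. By \eqref{eq:Dk}, $|\Pi\xi|\le C|D\xi|_\infty$. The map $(\alpha,Lb)\mapsto\Pi\xi(\alpha,b)$ therefore has derivative $I+O(\rho)$, and its value at the origin is $O(\varepsilon)$. It has a zero with $|\alpha|+L|b|\le C\varepsilon$. Compose this $g$ with the translation, of size $O(\varepsilon L)$, that centers $\xi(\alpha,b)$. We get $g\theta^*=\theta^\circ+w^*$, with $w^*\in W$ and $|Dw^*|_\infty\le C\varepsilon$. In the coordinates $x/L$, both $g$ and $g^{-1}$ are within $O(\varepsilon)$ of the identity. Applying \eqref{eq:factor} to $g^{-1}$ at $x=0$ proves \eqref{eq:chart}.

\emph{Step 7: stability of the curvature.}
On $\mathcal X=\C^3\times(W\otimes\C)$, use the norm $\max(L|b|,|Dw|_\infty)$ and define
\[
\tilde F_e(b,w)=\pi\Big(R_i^\top\big(r_e-(r_e\cdot r_e)\,\beta_b(x_i)\big)\Big).
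\]
Here $R_i,x_i,r_e$ belong to $\theta^\circ+w$, and all dot products and squares, including those in $\beta_b$, are extended bilinearly. By \eqref{eq:ray} and \eqref{eq:chart}, $\tilde F(b^*,w^*)=F(\theta)$.

On the $\rho$-ball we have $|r_e|\,|\beta_b(x_i)|\le C\rho$. The argument of $\pi$ is then within $C\rho|r_e^\circ|$ of its value at the origin, so $\tilde F$ is holomorphic. For a variation $(\dot b,\dot w)$ with position part $\dot u$,
\[
d\beta_b(x_i)=\dot b+O(\rho|\dot b|)+O(\rho^2L^{-2}|\dot u_i|).
\]
Also $\pi'$ has size $O(1/|r_e^\circ|)$, and it changes by $O(\rho/|r_e^\circ|)$ on the ball. The product rule gives
\[
\big|d\tilde F_e-J_e(k_{\dot b}+\dot w)\big|\le C\rho\big(t_e(\dot w)+|r_e^\circ|\,|\dot b|+|\dot u_i|/L\big).
\]
Square this and sum over $e$. Using Lemma~\ref{lem:local}(ii) and (iii), then balance and \eqref{eq:split}, we get
\begin{equation}
\label{eq:stable}
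\norm{d\tilde F-J(k_{\dot b}+\dot w)}\le C\rho\big(\norm{D\dot w}+\sqrt T|\dot b|\big)\le\tfrac12\norm{J(k_{\dot b}+\dot w)} .
\end{equation}
The real estimates apply to complex variations by taking real and imaginary parts.

\emph{Step 8: proof of (a).}
Let $\tilde J(b,w)=J(k_b+w)$, which is injective by \eqref{eq:split}. The estimator solves $\Psi=0$ in the $\rho$-ball, where
\[
\Psi(b,w,\zeta)=\tilde J^\dagger\big(\tilde F(b,w)-F(\theta)-\zeta\big)
\]
and $F(\theta)+\zeta$ is the final copy. By \eqref{eq:stable}, the derivative of $\Psi$ in $(b,w)$ is within $1/2$ of the identity in the norm $\norm{\tilde J\,\cdot}$. The ball is convex, so there is at most one root. Also, $d\Psi=0$ implies $\norm{\tilde J(\dot b,\dot w)}\le2\norm{d\zeta}$. By \eqref{eq:split} and Lemma~\ref{lem:local}(ii),
\begin{equation}
\label{eq:gammas}
\gamma(b)\le C/\sqrt T,\qquad \gamma(D_zw)\le C,\qquad \gamma(u_v)\le C,\qquad \gamma(u)\le C\sqrt N,
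\end{equation}
where $u$ is the position part of $w$. Since $T\ge cL^3$, we also have $\gamma(Lb)\le C$. So Lemma~\ref{lem:imag} provides the root $(\hat b,\hat w)$. Outside a further event of probability $4e^{-t^2/4}$,
\[
|\hat b-b^*|\le Ct\sigma/\sqrt T,\qquad \norm{\hat u-u^*}\le Ct\sigma\sqrt N .
\]
Return $\hat x_v=S_{\operatorname{Re}\hat b}(x_v^\circ+\operatorname{Re}\hat u_v)$. Then
\[
\big|\hat x_v-S_{b^*}(x_v^\circ+u_v^*)\big|\le C\big(L^2|\hat b-b^*|+|\hat u_v-u_v^*|\big),
\]
which proves the bound on $\errS$, by \eqref{eq:chart}. If we first apply the M\"obius map $S_{b^*}\circ S_{\operatorname{Re}\hat b}^{-1}$ to $\hat x$, the term $L^2|\hat b-b^*|$ disappears. This proves the bound on $\errM$.
\end{proof}

Condition \eqref{eq:noise} implies the noise hypothesis of Theorem~\ref{thm:lower}, because $T\ge cN$. Theorem~\ref{thm:upper}, applied with $\Lambda'$, covers all of $\mathcal N(\theta)$. The two theorems therefore determine the minimax rates around \emph{every} balanced regular solid scene. They do the same for $\errS$ around every regular corridor or sheet with short rays.

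\section{Diagnostics}
\label{sec:diag}

In this section the scene is regular, solid and balanced, and \eqref{eq:noise} holds.

\paragraph{(D1) The value of distant features.}
The matrix $M$ is a sum of per-observation terms, and computing it requires no inversion of $H$. If $m$ rays of length $\asymp L$ are added to a scene with short rays and the result is balanced, the minimax error has order
\[
\sigma\big(1+L/\sqrt{L+m}\big).
\]
Thus $O(L)$ long rays do not change the rate, and order $L^2$ of them are necessary and sufficient for error $O(\sigma)$. These form a fraction $O(1/L)$ of the data, yet discarding them multiplies the error by order $\sqrt L$. This is a map-level counterpart of the harm that~\cite{goi} attributes to trimming distant features.

\paragraph{(D2) Evaluation against ground truth.}
With short rays, the optimal values of $\errS$ and $\errM$ differ by a factor of order $\sqrt L$. Reporting both separates the three unavoidable drift parameters from the rest of the error.

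\paragraph{(D3) Control points.}
Three control points fix the similarity gauge. Removing the drift requires fixing a M\"obius map.

\begin{corollary}[Control points]
\label{cor:gcp}
Suppose that the exact positions of some nodes are given, and measure the root-mean-square error without alignment.
\begin{enumerate}
\item[(i)] Suppose that four of these nodes have mutual distances at least $L/\Lambda$, and that each is at distance at least $L/\Lambda$ from the circle or line through the other three. Then some estimator has error at most $C\sigma$ with probability at least $0.9$.
\item[(ii)] Suppose that all of them lie on one circle of radius at most $\Lambda L$. Then every estimator has error at least $c\sigma L^2/\sqrt T$, with probability at least $1/4$, for some scene in $\mathcal N(\theta)$ with the same control positions.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Step 8 and \eqref{eq:gammas}, with probability at least $0.9$ there is a M\"obius map $g_0$ such that $g_0(\hat x_v)-x_v$ is $O(\sigma)$ in root mean square and at each of the four nodes. Moreover, $|g_0(\hat x_v)|\le CL$ for all $v$. Choose any M\"obius map $\hat g$ that fits the four nodes within the same tolerance, and return $\hat g(\hat x)$.

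The M\"obius group acts properly on triples of distinct points. It acts freely on quadruples that are not concyclic: after one point is sent to infinity, a stabilizing map is a similarity that fixes three non-collinear points. So the orbit maps of such quadruples are proper embeddings, uniformly on compact sets. In the coordinates $x/L$, the map $\hat gg_0^{-1}$ moves such a quadruple by $O(\sigma/L)$. It is therefore within $O(\sigma/L)$ of the identity, which proves (i).

(ii) Let the circle have center $o$, radius $a$ and unit normal $\nu$. The field $k(x)=k_\nu(x-o)+a^2\nu$ lies in $\mathfrak c$ and vanishes on the circle. Let $g$ be its flow for time $s=\kappa\sigma/\sqrt T$, with $\kappa$ small. In the coordinates $x/L$, $g$ is within $O(sL)$ of the identity. Hence $g\theta\in\mathcal N(\theta)$, and on the scene
\[
|\beta|\le Cs,\qquad g(x)-x=sk(x)+O(s^2L^3).
\]
By \eqref{eq:ray}, the laws of $y$ under $\theta$ and $g\theta$ are within $1/2$ in total variation. By \eqref{eq:poly}, the two scenes are at root-mean-square distance at least $csL^2$. The two-point argument of Theorem~\ref{thm:lower} applies.
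\end{proof}

In particular, control at the four corners of a rectangle does not remove the drift.

\section{Discussion and limitations}
\label{sec:disc}

The upper bounds assume known calibration, correct matches and Gaussian noise of known variance. Condition \eqref{eq:noise} allows solid scenes of side up to $e^{c/\sigma}$, but it does not cover $L\to\infty$ at fixed noise. The lower bounds do cover that limit for $d\ge2$ and small $\sigma$. Constants are not optimized, and we report no experiments and make no claim about running time.

Our estimator is not ordinary bundle adjustment, and we do not know whether ordinary bundle adjustment attains the same rates. Theorem~\ref{thm:curv} does not require balance, but the nonlinear upper bound uses it in \eqref{eq:stable}. The reduction to three weak directions is specific to solid scenes, since Lemma~\ref{lem:korn} fails in dimension two~\cite{dain}. For sheets and corridors with long rays, we prove the lower bound but not a matching upper bound. Finally, the distant landmarks in (D1) are also reconstructed from nearby cameras. Landmarks seen only from far away are outside Assumption~\ref{as:reg}.

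\section{Conclusion}

In a regular solid scene, the weakly observable directions of monocular mapping are the special conformal fields, and the information about them is comparable to the inertia tensor of the viewing rays. For balanced scenes and noise below $c/\log L$, this one matrix determines the order of the minimax error in the nonlinear problem. Up to a M\"obius map, such a scene can be recovered to the accuracy of a single cluster.

\end{document}
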